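# PACE without Smoothness: Tight Worst-Case Disagreement Bounds via the Domination Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

PACE controls the disagreement between pre-routed LLM Judges and humans by pooling kernel estimates of each verdict's risk. Its guarantee assumes that risk is smooth in Judge confidence. We determine, up to kernel-dependent constants, what remains without this assumption. We study the large-sample marginal false discovery rate (mFDR) at a fixed bandwidth and target α ≤ 1/2, in the worst case over finitely supported confidence laws. For continuous, symmetric, unimodal, integrable kernels, the answer depends on the domination principle of potential theory. If the kernel violates it, as PACE's Gaussian kernel does, the worst mFDR subject to a coverage floor p ≤ 1/2 has order min{1, √(α/p)}. If the kernel satisfies it, we give a smaller order that does not depend on coverage. No kernel in the class improves on order α^{2/3}, and the Laplace kernel attains it. The lower bounds persist for shrinking bandwidths when the law may vary with the sample size. Finally, a spline variant of PACE satisfies a finite-sample bound at level α, with a remainder that depends on coverage and routing stability but not on smoothness.

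## 1 Introduction

Selective evaluation lets an LLM Judge withhold verdicts that humans are likely to dispute (Jung et al., 2025; Badshah et al., 2026). If R verdicts are reported and V of them disagree with the human label, the aim is

$$\mathrm{mFDR}:=\mathbb E[V]/\mathbb E[R]\le\alpha. \tag{1}$$

PACE (Anonymous, 2026) pursues this aim with one Judge per instance. It routes each instance to a tier, estimates disagreement risk by kernel regression on confidence, and reports the largest set whose average estimated risk is at most α.

The proof of asymptotic control assumes regular confidence densities and smooth risk curves. These conditions are hard to verify. They also give little protection when confidences cluster within a few bandwidths. Yet pooling needs only the *average* estimated risk of the reported set to be accurate, so one might expect smoothing errors to cancel, or to cost a constant factor. This raises a question:

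*How much disagreement can kernel calibration hide when risk is not smooth?*

We show that no constant factor suffices, for two reasons. First, unreliable verdicts can borrow a low estimate from reliable neighbors without raising the neighbors' estimates in return. This happens for every kernel in our class and produces disagreement of order α^{2/3}. Second, another cluster of unreliable verdicts can push those reliable neighbors out of the reported set. This produces order √α, and it is possible exactly when the kernel violates the domination principle.

We make three contributions:

1. **A classification of kernels.** We prove matching bounds on the worst large-sample mFDR, at fixed bandwidths and over finitely supported laws, for every continuous, symmetric, unimodal, integrable kernel (Theorem 1).
2. **Necessity of a smoothness condition.** For α ≤ 1/4, Gaussian-kernel PACE can have mFDR arbitrarily close to one along a sequence of laws that satisfy its other two assumptions uniformly (Corollary 1).
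3. **A repair.** We characterize the invertible, constant-preserving linear smoothers that never understate pooled in-sample risk. For one of them, we prove finite-sample disagreement and coverage bounds without density or smoothness conditions (Proposition 1 and Theorem 2).

## 2 Related Work

**Pooled risk control.** PACE uses the local-FDR rule of Sun & Cai (2007) and Cai & Sun (2009). Its analysis, like theirs, derives validity from consistent risk estimation. We quantify the error of the same rule when smoothing bias does not vanish.

**Distribution-free regression.** Local averaging estimators can be consistent for every fixed distribution (Stone, 1977; Devroye & Wagner, 1980). The covering arguments behind these results bound average smoothed risk from above by true risk. Selection needs the reverse inequality, on a set chosen by the smoother. Our Lemma 2 adapts the covering idea to that direction.

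**Calibration.** Binning (Gupta et al., 2020) and isotonic regression (Rossellini et al., 2025) have distribution-free calibration guarantees, so they offer other possible repairs. Rossellini et al. also introduce cutoff calibration and give a counterexample for Platt scaling. Błasiok et al. (2023) and Fujisawa & Futami (2025) derive calibration by comparing a regularized fit with its post-processings. The latter also separate Laplace from Gaussian kernels in ridge regression. Theorem 2 uses this comparison idea, but a sign identity removes the regularization term. These works do not determine the worst-case error of pooled Nadaraya–Watson selection.

**Potential theory.** The domination principle and its link to inverse M-matrices are classical (Dellacherie et al., 2014). Lemma 3 belongs to that theory and is a discrete form of Kato's inequality (Kato, 1972). We include its proof for completeness.

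## 3 Preliminaries

We observe n labeled calibration instances and m unlabeled test instances, all i.i.d. Routing an instance gives a record (G, C, D). Here G ∈ [M] is the tier, C ∈ [0,1] is its Judge's confidence, and D ∈ {0,1} indicates disagreement with the human. PACE computes

$$\widehat\ell_g(c)=\frac{\sum_{i\le n}\mathbf 1\{G_i=g\}K((c-C_i)/h_g)D_i}{\sum_{i\le n}\mathbf 1\{G_i=g\}K((c-C_i)/h_g)},$$

with value 1 if the denominator vanishes. It sorts the test instances by estimated risk, breaking ties by index. It then reports the longest prefix whose average estimate is at most α. Its coverage is Cov := E[R]/m.

For a deterministic router ρ*, write (G*, C*, D*) for the record and L* := E[D* | G*, C*] for the true risk. Anonymous (2026) makes three assumptions:

- **(A1) Stable routing.** On a fresh instance, the router fitted to the test batch and its leave-one-out versions differ from ρ* with probability O(γₘ). Deleting a test instance changes its own route with probability O(ζₘ). The leave-one-out bounds hold on average, and γₘ, ζₘ → 0.
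- **(A2) Smoothness.** Tier probabilities are bounded below. Confidence densities are Lipschitz and bounded above and below. Risk curves have bounded Lipschitz derivatives, and the kernel is bounded and symmetric with a finite second moment.
- **(A3) Regular cutoff.** The function Ψ(t) := E[(L* − α)1{L* ≤ t}] crosses zero at least linearly at some t* ∈ (α,1). Also Pr(|L* − t*| ≤ u) = O(u), and Pr(L* ≤ t*) is bounded below.

Under these assumptions and with $h_g\asymp n^{-1/5}$, their Theorem 1 states that

$$\mathrm{mFDR}\le\alpha+O\big(m^{-1/2}+n^{-1/5}+\gamma_m^{1/2}n^{1/10}+\zeta_m^{1/2}\big). \tag{2}$$

To measure what survives without regularity, define

$$W_K(\alpha,p):=\sup\Big\{\limsup_{n,m\to\infty}\mathrm{mFDR}\ :\ \liminf_{n,m\to\infty}\mathrm{Cov}\ge p\Big\}.$$

The supremum ranges over fixed routers with any number of tiers, fixed bandwidths, and finitely supported record laws with any support size. Thus $W_K$ measures error that additional labels alone cannot remove.

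## 4 Method

Our lower bounds concern PACE as defined above. For the positive result we use a variant, **spline PACE**, which keeps the router and uses the same Judge records.

### 4.1 Spline Calibration

Let $\mathcal H$ consist of the functions ψ(g,c) = ψ_g(c) with each ψ_g in the Sobolev space H¹[0,1]. Put

$$\mathcal E(\psi,\chi):=\sum_g\int_0^1\psi_g'\chi_g',\qquad \mathcal E(\psi):=\mathcal E(\psi,\psi).$$

For a deterministic h ∈ (0,1], fit the classical linear smoothing spline

$$\widetilde\ell:=\arg\min_{\psi\in\mathcal H}\ \frac1n\sum_{i\le n}\{D_i-\psi(G_i,C_i)\}^2+h^2\mathcal E(\psi). \tag{3}$$

Set $\widetilde\ell_g\equiv1$ on tiers with no calibration data. On the other tiers the minimizer is unique and piecewise linear. It takes values in [0,1], since truncation increases neither term.

### 4.2 Pooled Selection with Randomized Ordering

Let $N:=nm/(n+m)$ and $\tau:=(Nh)^{-1/2}$. For each test instance set

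$$\widetilde L_i:=\widetilde\ell(G_i,C_i),\qquad U_i:=\widetilde L_i+\tau\xi_i,$$

where the ξᵢ are i.i.d. uniform on [0,1] and independent of everything else. Sort by Uᵢ, and report the longest prefix on which the average of $\widetilde L_i$ is at most α.

## 5 Theoretical Analysis

Section 5.1 states the kernel conditions, and Section 5.2 gives the classification. Section 5.3 analyzes spline PACE. Section 5.4 treats common kernels.

### 5.1 Kernel Conditions

A kernel is *admissible* if it is continuous, even, nonnegative, nonincreasing on [0,∞) and integrable, with K(0) = 1. The normalization does not affect PACE. For a finitely supported measure σ, write $K\sigma(x):=\int K(x-y)\,\sigma(dy)$.

**Definition 1 (Domination principle).** *K satisfies the domination principle if, for all finitely supported nonnegative measures σ₀ and σ₁,*

$$K\sigma_0\le K\sigma_1\ \text{on }\operatorname{supp}\sigma_0\quad\Longrightarrow\quad K\sigma_0\le K\sigma_1\ \text{on }\mathbb R.$$

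The tail of the kernel enters through

$$T(\varepsilon):=\int K(u)\mathbf 1\{K(u)\le\varepsilon\}\,du,\qquad \varepsilon_K(\alpha):=\inf\{\varepsilon>0:\varepsilon^2T(\varepsilon)\ge\alpha\}.$$

In statements about kernels, ≍, ≲ and ≳ hide positive constants that depend only on K.

### 5.2 Worst-Case Disagreement of PACE

**Theorem 1 (Classification of kernels).** *Let K be admissible and 0 < α ≤ 1/2.*

*(a) If K violates the domination principle, then*

$$W_K(\alpha,p)\asymp\min\{1,\sqrt{\alpha/p}\}\qquad\text{for }0<p\le1/2.$$

*Moreover, $W_K(\alpha,p)=1$ whenever $p\le c_K\alpha$, for a constant $c_K>0$.*

*(b) If K satisfies the domination principle, then*

$$W_K(\alpha,p)\asymp\alpha/\varepsilon_K(\alpha)\qquad\text{for }0<p\le1.$$

*This quantity is o(√α) as α → 0.*

*(c) In both cases $W_K(\alpha,1)\ge(\alpha/2)^{2/3}$. This bound is witnessed by a law with two confidence values, in which risk decreases with confidence.*

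Appendix A.3 gives the proof. By part (c), no admissible kernel controls mFDR within a constant factor of α. By part (a), protecting Gaussian-kernel PACE at level α and coverage 1/2 requires a nominal target of order α².

The lower bounds use one tier, and PACE depends on confidences only through their differences divided by h. Each example can therefore be rescaled to any deterministic bandwidth sequence hₙ → 0. The next result also retains (A3).

**Corollary 1 (Smoothness cannot be dropped).** *Let K be admissible and violate the domination principle. Fix 0 < α ≤ 1/4, ε > 0 and deterministic bandwidths hₙ → 0. There is a sequence of two-tier laws, satisfying (A1) and (A3) with constants independent of n, along which PACE has*

$$\liminf\mathrm{Cov}>0\qquad\text{and}\qquad\liminf\mathrm{mFDR}\ge1-\varepsilon.$$

Appendix A.4 gives the proof. The corollary does not contradict (2). It shows that no vanishing remainder can hold uniformly under (A1) and (A3) alone.

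### 5.3 mFDR Control without Smoothness

Pooling requires that the fitted risks not understate the total error on any of their sublevel sets. This requirement has an algebraic description.

**Proposition 1 (Smoothers compatible with pooling).** *Let S be an invertible n × n matrix with S**1** = **1**. Then*

$$\sum_{i:(Sy)_i\le t}\{y_i-(Sy)_i\}\le0\qquad\text{for all }y\in[0,1]^n,\ t\in\mathbb R$$

*if and only if S⁻¹ − I has nonpositive off-diagonal entries and zero column sums.*

Such smoothers are the resolvents of Laplacians of balanced weighted directed graphs. When the confidences are distinct, (3) is the case of one path graph per tier.

We now allow any data-dependent router. Fix a deterministic reference router ρ*. Let $\widehat\Delta$ be the fraction of calibration instances on which the two routers differ, plus the corresponding fraction of test instances. Put $\Delta:=\mathbb E\widehat\Delta$. Under (A1), the triangle inequality gives Δ = O(γₘ + ζₘ). Define

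$$p^\star:=\sup\{\mathbb E a:\ a=a(G^\star,C^\star)\in[0,1],\ \mathbb E[(L^\star-\alpha)a]\le0\},\qquad s:=\mathbb E(\alpha-L^\star)_+,$$

$$A_h:=\inf_{\psi\in\mathcal H,\ 0\le\psi\le1}\Big\{\mathbb E\big(L^\star-\psi(G^\star,C^\star)\big)^2+h^2\mathcal E(\psi)\Big\},\qquad r_N:=\sqrt{\frac{M}{Nh}}.$$

Here p* is the oracle coverage under ρ*.

**Theorem 2 (Finite-sample control and coverage).** *For every data law, router and h ∈ (0,1], spline PACE satisfies*

$$\mathbb E[V]-\alpha\,\mathbb E[R]\le m\,(11r_N+2\Delta).$$

*Hence $\mathrm{mFDR}\le\alpha+(11r_N+2\Delta)/\mathrm{Cov}$ whenever Cov > 0. If s > 0, then for a universal constant C₀,*

$$\mathrm{Cov}\ge p^\star-\frac{C_0}{s}\,(A_h+r_N+\Delta)^{1/2}.$$

Both results are proved in Appendix A.5. The approximation error Aₕ appears only in the coverage bound. For each fixed law, Aₕ → 0 as h → 0, because Lipschitz functions are dense in L².

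Take $h=N^{-1/5}$, and assume only (A1) and Pr(L* < α) > 0 for a fixed law. Then lim inf Cov ≥ p* > 0, and

$$\mathrm{mFDR}\le\alpha+O(N^{-2/5}+\gamma_m+\zeta_m).$$

For n ≍ m this remainder is smaller than the one in (2). It requires neither (A2), nor (A3), nor a relation between γₘ and n.

### 5.4 Examples of Kernels

**Proposition 2.** *An admissible kernel violates the domination principle if it is differentiable at zero or has compact support. The Laplace kernel $K(u)=e^{-|u|}$ satisfies the principle, and $\varepsilon_K(\alpha)=(\alpha/2)^{1/3}$.*

Appendix A.6 gives the proof. The Gaussian, Epanechnikov and triangular kernels therefore follow the square-root law. The Laplace kernel has $W_K(\alpha,p)\asymp\alpha^{2/3}$, the best order possible for an admissible kernel.

## 6 Numerical Examples

Table 1 illustrates both mechanisms for the Gaussian kernel at α = 0.15, the main target in the PACE experiments. Each law has one tier and equally spaced confidence values. The entries are large-sample calculations from Lemma 1, not simulations.

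**Table 1: Gaussian-kernel PACE at α = 0.15.**

| Mass ratio | True risks | K between neighbors | Limiting estimates | Coverage | mFDR |
|---|---|---|---|---|---|
| 1 : 4 | 1, 0 | 2/5 | 5/13, 1/11 | 1 | 0.20 |
| 2 : 32 : 13 | 1, 0, 1 | 1/2 | 45/301, 15/79, 105/233 | ≥ 2/47 | ≥ 0.987 |

In the first row the mean estimate is 107/715 < 0.15, so every verdict is reported. In the second row the only estimate below 0.15 belongs to verdicts that are always wrong. Their unused budget admits less than 0.0125 further verdicts for each wrong one.

## 7 Limitations

The upper bounds in Theorem 1 are large-sample statements for finitely supported laws at fixed bandwidths. Their constants are not sharp, and part (a) leaves the order for p > 1/2 open. The shrinking-bandwidth examples vary with n, so they refute uniform validity and not validity at a fixed law. We have not measured how often real Judges approach these examples, or tested spline PACE on data.

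## 8 Conclusion

Without smoothness, the worst-case disagreement of PACE is of larger order than its target for every admissible kernel. The domination principle determines whether the order is √α, and α^{2/3} is the best that a change of admissible kernel can achieve. Spline calibration with a slightly randomized ordering recovers level α up to sampling and routing error.

## A Detailed Proofs for the Theoretical Analysis

### A.1 Notation

In tier g, rescale confidence to x = c/h_g. Let μ be the law of the tier and rescaled confidence, with finite support Ω. Let ν ≤ μ be the part of this law on which D = 1. Write |σ| for the total mass of a nonnegative measure σ.

Within each tier, the population estimate is f := Kν/Kμ, computed from that tier's measures. Any finitely supported pair ν ≤ μ on ℝ with |μ| = 1 defines a one-tier record law, by setting c = 1/2 + hx for small h.

Let $\mathcal F$ be the set of functions a: Ω → [0,1] such that, for some t ∈ [0,1],

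$$a=1\text{ on }\{f<t\},\qquad a=0\text{ on }\{f>t\},\qquad\int(f-\alpha)a\,d\mu\le0. \tag{4}$$

Call A ⊆ Ω a *strict prefix* if $\int_A(f-\alpha)\,d\mu<0$ and every value of f on A is smaller than every value of f off A. The case A = Ω is allowed.

### A.2 Lemmas

Lemma 1 reduces PACE to the deterministic set $\mathcal F$. Lemma 2 gives the square-root bound, and Lemma 3 supplies the consequences of domination.

**Lemma 1 (Large-sample reduction).** *Let â(x) be the reported fraction of test instances at x ∈ Ω, or zero if there are none. As n, m → ∞, the distance from â to $\mathcal F$ tends to zero in probability, and*

$$\mathbb E[R]/m=\mathbb E\!\int\widehat a\,d\mu+o(1),\qquad \mathbb E[V]/m=\mathbb E\!\int\widehat a\,d\nu+o(1).$$

*If A is a strict prefix, then*

$$\liminf\mathrm{Cov}\ge\mu(A),\qquad\liminf\mathrm{mFDR}\ge\frac{\nu(A)}{\max_{a\in\mathcal F}\int a\,d\mu}. \tag{5}$$

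*Proof.* The test frequencies and the estimates on Ω converge in probability to μ and f. Once every atom occurs in the test sample, â satisfies (4) with these empirical quantities. The conditions in (4) are preserved under limits of (μ, f, a, t), and (a, t) ranges over a compact set. Hence $\mathcal F$ is compact and the first claim holds.

Given the calibration data and the test tiers and confidences, the reported set is fixed. A test instance at x then disagrees with probability ν(x)/μ(x). This gives the two expectations.

With probability tending to one, the test instances in A form a feasible prefix of the sorted list. They are then all reported, which gives (5). □

Fix δ > 0 with K(δ) ≥ 1/2. For d ≥ 0, put

$$J_d(u):=K(u)\mathbf 1\{|u|\ge d\},\qquad\Lambda_d:=4K(d)+\delta^{-1}\!\int J_d.$$

**Lemma 2 (Covering inequality).** *Let 0 ≤ λ ≤ ν ≤ μ be finitely supported measures on ℝ, and let f = Kν/Kμ. Then*

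$$\Big(\int\frac{J_d\mu}{K\mu}\,d\lambda\Big)^2\le2\Lambda_d\,|\mu|\int f\,d\lambda.$$

*Proof.* Partition ℝ into intervals I of length δ. On I ∩ supp μ we have f ≥ λ(I)/(2Kμ). Since 0 ≤ J_dμ/Kμ ≤ 1, Cauchy–Schwarz gives

$$\Big(\int_I\frac{J_d\mu}{K\mu}\,d\lambda\Big)^2\le\lambda(I)\int_I\frac{J_d\mu}{K\mu}\,d\lambda\le2\sup_IJ_d\mu\int_If\,d\lambda. \tag{6}$$

For each y, monotonicity of K on each side gives

$$\sum_I\sup_{x\in I}J_d(x-y)\le2\Big\{K(d)+\sum_{k\ge0}K(d+k\delta)\Big\}\le\Lambda_d.$$

Thus $\sum_I\sup_IJ_d\mu\le\Lambda_d|\mu|$. Take square roots in (6), sum over I, and apply Cauchy–Schwarz again. □

**Lemma 3 (Consequences of domination).** *Let K be admissible and satisfy the domination principle.*

*(i) K(u+v) ≥ K(u)K(v) for all u, v. Hence K > 0, and Kμ(x) ≥ K(x−y)Kμ(y) for every nonnegative μ.*

*(ii) Let σ be a signed measure on a finite set Ω ⊂ ℝ. Let a: Ω → [0,1] equal 1 where Kσ > 0 and 0 where Kσ < 0. Then K(aσ) ≥ (Kσ)₊ on Ω.*

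*Proof.* (i) Apply Definition 1 to σ₀ = K(u)δᵤ and σ₁ = δ₀, and evaluate at u+v. Positivity follows from K(u) ≥ K(u/k)ᵏ for large k. The last claim follows by integrating K(x−z) ≥ K(x−y)K(y−z) against μ(dz).

(ii) Let Γ be the matrix (K(x−y)) indexed by Ω. We first show that Γ is invertible. If Γw = 0, domination applied to w₊ and w₋ in both orders gives Kw = 0 on ℝ. The Fourier transform of K is nonzero near the origin. So the exponential sum $\sum_xw_xe^{-i\omega x}$ vanishes near ω = 0, which forces w = 0.

Next we show that Γ⁻¹ has nonpositive off-diagonal entries. For small η > 0, let w = (Γ + ηI)⁻¹e_y. On the support of w₋ we have Kw = e_y − ηw > 0. Domination then gives Kw ≥ 0 everywhere. For x ≠ y it follows that ηwₓ = −Kw(x) ≤ 0. Now let η ↓ 0.

Finally, put v = Γσ. If vₓ ≥ 0, then (Γ⁻¹v₋)ₓ ≤ 0, so σₓ ≥ (Γ⁻¹v₊)ₓ. If vₓ ≤ 0, then 0 ≥ (Γ⁻¹v₊)ₓ. Both inequalities hold when vₓ = 0. Therefore aσ ≥ Γ⁻¹v₊ entrywise. Multiplying by the nonnegative matrix Γ proves the claim. □

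### A.3 Proof of Theorem 1

**Part (c).** Let $b=(\alpha/2)^{2/3}$ and k = √b. Choose d > 0 with K(d) = k. Take μ = bδ₀ + (1−b)δ_d and ν = bδ₀. Then

$$\int f\,d\mu=\frac{b^2}{b+k(1-b)}+\frac{(1-b)kb}{kb+1-b}<\frac{b^2}{k}+kb=\alpha.$$

So Ω is a strict prefix. By Lemma 1, coverage tends to 1 and mFDR tends to b.

**Part (a), upper bound.** Let $a\in\mathcal F$. Apply Lemma 2 in each tier with d = 0 and λ = aν. Summing by Cauchy–Schwarz gives

$$\Big(\int a\,d\nu\Big)^2\le2\Lambda_0\int fa\,d\mu\le2\Lambda_0\,\alpha\int a\,d\mu.$$

Lemma 1 and Jensen's inequality give $\mathbb E[V]/m\le(2\Lambda_0\alpha\,\mathrm{Cov})^{1/2}+o(1)$. Hence $W_K(\alpha,p)\le(2\Lambda_0\alpha/p)^{1/2}$. Trivially $W_K\le1$.

**Part (a), construction.** Take σ₀, σ₁ and x₀ such that Kσ₀ ≤ Kσ₁ on supp σ₀ but Kσ₀(x₀) > Kσ₁(x₀). Make three adjustments:

1. Replace σ₁ by $(1+\eta)\sigma_1+\eta\delta_{x_0}$ for small η > 0. The first inequality becomes strict and the second is preserved.
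2. Subtract the common part of the two measures. Their supports become disjoint, and σ₁ − σ₀ is unchanged.
3. Rescale both so that |σ₀| = 1. This is possible because Kσ₀(x₀) > 0.

Let Ω₀ be the union of the supports; it contains x₀. On Ω₀ define r := Kσ₁/Kσ₀ ∈ (0,∞]. Then r > 1 on supp σ₀, while r₀ := min r lies in (0,1). So B := {r = r₀} is contained in supp σ₁, and β := σ₁(B) > 0. All these objects depend only on K.

For θ > 0, set

$$\mu_\theta:=\frac{\sigma_0+\theta\sigma_1}{1+\theta|\sigma_1|},\qquad\nu_\theta:=\frac{\theta\sigma_1}{1+\theta|\sigma_1|}.$$

The population estimate is θr/(1+θr), read as 1 when r = ∞. It is smallest on B, where every verdict is wrong.

**Part (a), mFDR near one.** Let θ increase to θ₀ := α/((1−α)r₀). Then f = α − η on B, with η ↓ 0. For θ close to θ₀, we have f ≥ α + κ off B, with κ ∈ (0,1/8] fixed.

The set B is a strict prefix. Every $a\in\mathcal F$ satisfies $\kappa\int_{B^c}a\,d\mu_\theta\le\eta\,\mu_\theta(B)$. By (5),

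$$\liminf\mathrm{mFDR}\ge(1+\eta/\kappa)^{-1}. \tag{7}$$

The limiting coverage is at least μ_θ(B). Since α/r₀ ≤ θ₀ ≤ 1/r₀, this mass tends to a value of at least αβ/(r₀ + |σ₁|). Hence $W_K(\alpha,p)=1$ for $p\le c_K\alpha$, with $c_K=\beta/(2r_0+2|\sigma_1|)$.

**Part (a), square-root lower bound.** Put $c_1:=\min\{1,(4\beta)^{-1/2}\}$ and $\theta:=c_1\sqrt{\alpha p}$. Add a distant atom of correct verdicts:

$$\mu:=p\,\delta_z+(1-p)\mu_\theta,\qquad\nu:=(1-p)\nu_\theta.$$

As z → ∞, f(z) tends to 0, and f tends to θr/(1+θr) on Ω₀. The limit of $\int_{B\cup\{z\}}(f-\alpha)\,d\mu$ is at most θ²β − αp < 0. So for large z, the set B ∪ {z} is a strict prefix and f ≥ θr₀/3 on Ω₀.

Let C₂ := (6/(c₁r₀))², and first suppose that p ≥ C₂α. Then f ≥ 2α on Ω₀. The budget in (4) gives $\alpha\int_{\Omega_0}a\,d\mu\le\alpha p$, so ∫a dμ ≤ 2p for every $a\in\mathcal F$. By (5), the limiting coverage is at least p and

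$$W_K(\alpha,p)\ge\frac{\nu(B)}{2p}\ge\frac{c_1\beta}{4(1+|\sigma_1|)}\sqrt{\frac\alpha p}.$$

For p < C₂α, a positive constant lower bound suffices. If C₂α ≤ 1/2, use $W_K(\alpha,p)\ge W_K(\alpha,C_2\alpha)$. Otherwise α > 1/(2C₂), and part (c) applies.

**Part (b), upper bound.** Let $a\in\mathcal F$ have threshold t, and work in a tier where aμ ≠ 0. Put μ′ = aμ, ν′ = aν and f′ = Kν′/Kμ′.

Apply Lemma 3(ii) to σ = tμ − ν, for which Kσ = (t−f)Kμ. Wherever a > 0 we have f ≤ t, and so

$$(t-f')\,K\mu'\ge(t-f)\,K\mu\ge(t-f)\,K\mu'.$$

Thus f′ ≤ f on supp μ′. In words, deleting the unreported verdicts can only lower the estimates of the reported ones. In particular,

$$\int f'\,d\mu'\le\int fa\,d\mu. \tag{8}$$

Fix ε ∈ (0,1), and let d := min{u ≥ 0 : K(u) ≤ ε}. Then K(d) = ε and ∫J_d = T(ε). Lemma 3(i) gives T(ε) ≥ ε‖K‖₁, so Λ_d ≲ T(ε). Decompose

$$|\nu'|=\int\frac{(K-J_d)\mu'}{K\mu'}\,d\nu'+\int\frac{J_d\mu'}{K\mu'}\,d\nu'.$$

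Whenever K(x−y) > ε, Lemma 3(i) gives

$$\frac{K(x-y)}{K\mu'(x)}\le\frac1{K\mu'(y)}\le\frac{K(x-y)}{\varepsilon\,K\mu'(y)}.$$

Integrating against ν′(dx)μ′(dy) bounds the first term by ε⁻¹∫f′dμ′. Lemma 2, applied to (μ′, ν′), bounds the second by $(2\Lambda_d|\mu'|\int f'd\mu')^{1/2}$.

Now sum over tiers, using (8), Cauchy–Schwarz and the budget in (4). This yields

$$\int a\,d\nu\lesssim\Big\{\frac\alpha\varepsilon+\sqrt{\alpha T(\varepsilon)}\Big\}\int a\,d\mu.$$

Choose $\varepsilon=\min\{1/2,\varepsilon_K(\alpha)/2\}$. Then ε²T(ε) < α, so the expression in braces is at most 2α/ε. Also $\varepsilon_K(\alpha)\le\max\{1,\|K\|_1^{-1/2}\}$, so $\varepsilon\gtrsim\varepsilon_K(\alpha)$. Lemma 1 gives $W_K(\alpha,p)\lesssim\alpha/\varepsilon_K(\alpha)$.

**Part (b), lower bound.** Put $\varepsilon=2\varepsilon_K(\alpha)$, so that ε²T(ε) ≥ α. If ε ≥ 1, then $\alpha/\varepsilon_K(\alpha)\le2\alpha$ and part (c) suffices.

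Otherwise define d as above and let xⱼ = d + j. By monotonicity, $\sum_{j\ge0}K(x_j)\ge T(\varepsilon)/2$. Choose k with $H:=\sum_{j=0}^kK(x_j)\ge T(\varepsilon)/4$. For 0 < b ≤ 1/2, set

$$\nu:=\frac bH\sum_{j=0}^kK(x_j)\,\delta_{x_j},\qquad\mu:=(1-b)\delta_0+\nu.$$

Since f(x) ≤ Kν(x)/((1−b)K(x)),

$$\int f\,d\mu\le K\nu(0)+\frac{2b}H\sum_{j=0}^kK\nu(x_j)\le\varepsilon b+\frac{8b^2}{T(\varepsilon)}\sum_{j\in\mathbb Z}K(j).$$

Take b = cα/ε. The right side is then at most $\{c+8c^2\sum_jK(j)\}\alpha$. Also $b\le c\sqrt{\alpha T(\varepsilon)}\le c\|K\|_1^{1/2}$. For a small c depending only on K, we get b ≤ 1/2 and ∫f dμ < α. So Ω is a strict prefix, and $W_K(\alpha,p)\ge W_K(\alpha,1)\ge b$.

Finally, K > 0 implies T > 0 on (0,∞), so $\varepsilon_K(\alpha)\to0$ as α → 0. By dominated convergence, T(ε) → 0 as ε → 0. Therefore

$$\alpha/\varepsilon_K(\alpha)\le2\sqrt{\alpha\,T(2\varepsilon_K(\alpha))}=o(\sqrt\alpha).\qquad\square$$

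### A.4 Proof of Corollary 1

Use a fixed router with two equally likely tiers, so (A1) holds. In rescaled coordinates, give tier 1 the law (μ_θ, ν_θ) from (7), with η/κ ≤ ε. In tier 2, let x be uniform on [0,δ], with risk 1 − x/(2δ). For large n, the map c = 1/2 + hₙx places all confidences in (0,1).

The law of L* does not depend on n. It has an atom of mass π₀ ∈ (0,1/2) at zero, density 1 on [1/2,1), and an atom at one. For t ∈ [1/2,1),

$$\Psi(t)=-\alpha\pi_0+\int_{1/2}^t(u-\alpha)\,du.$$

This function is negative at 1/2 and has derivative at least 1/4. Its limit at 1 is at least 3/8 − α > 0. Hence (A3) holds with fixed constants.

Given the tiers and confidences, a tier-2 estimate is a weighted average of independent labels with means at least 1/2. The unnormalized weights lie in [1/2,1]. By Chebyshev's inequality, only o_P(m) tier-2 test instances receive an estimate below 3/8. Note that 3/8 ≥ α + κ.

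PACE always reports every instance whose estimate is at most α. So with probability tending to one, it reports all $m_B$ test instances in B. The budget allows at most $(\eta/\kappa)m_B+o_P(m)$ others. Every verdict in B is wrong, and $m_B/m\to\mu_\theta(B)/2>0$ in probability. Bounded convergence gives both claims. □

### A.5 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Put B := S⁻¹ − I, so B**1** = 0. The inequality is preserved by adding a constant to y and by positive rescaling. Writing v = Sy, it is therefore equivalent to $\mathbf 1_A^\top Bv\le0$ for every v ∈ ℝⁿ and every set A = {i : vᵢ ≤ t}.

Suppose this holds. Taking A = [n] with both v and −v gives zero column sums. For i ≠ j, taking v = eⱼ − ηeᵢ and A = {i} gives Bᵢⱼ ≤ ηBᵢᵢ. Letting η ↓ 0 gives Bᵢⱼ ≤ 0.

Conversely, the stated conditions make $(\mathbf 1_A^\top B)_j$ nonnegative for j ∈ A and nonpositive for j ∉ A. Hence

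$$\mathbf 1_A^\top Bv=\sum_j(\mathbf 1_A^\top B)_j\,(v_j-t)\le0.\qquad\square$$

*Proof of Theorem 2.* Let P and Q denote empirical averages over the routed calibration and test records. Let P* and Q* denote the same averages for the i.i.d. records under ρ*.

**Step 1: a uniform inequality.** Give $\mathcal H$ the Hilbert norm $\|\psi\|^2:=\sum_g\int\psi_g^2+h^2\mathcal E(\psi)$. Since h ≤ 1,

$$\sup_c\psi_g(c)^2\le\|\psi_g\|_2^2+2\|\psi_g\|_2\|\psi_g'\|_2\le(2/h)\|\psi\|^2.$$

So point evaluations have squared norm at most 2/h. Let Z₀, Z₁ and Z₂ be the norms of the three functionals

$$\psi\mapsto(Q^\star-P^\star)\psi,\qquad\psi\mapsto(Q^\star-P^\star)(D\psi),\qquad\psi\mapsto Q^\star[(D-L^\star)\psi].$$

Each functional is a sum of independent centered Hilbert-space elements. Adding their variances gives $\mathbb EZ_k^2\le2/(Nh)=2\tau^2$. Put Z := Z₀ + Z₁, so that EZ² ≤ 8τ².

Comparing the minimizer of (3) with the constant 1/2 gives $h^2\mathcal E(\widetilde\ell)\le1/4$. By the product rule, if |ψ| ≤ 1 then both ‖ψ‖ and $\|\widetilde\ell\psi\|$ are at most

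$$b(\psi):=\sqrt M+\tfrac12+h\sqrt{\mathcal E(\psi)}.$$

The first-order condition for (3) is $P[(D-\widetilde\ell)\psi]=h^2\mathcal E(\widetilde\ell,\psi)$. Replacing one record changes $(D-\widetilde\ell)\psi$ by at most 2. Therefore, simultaneously for all $\psi\in\mathcal H$ with |ψ| ≤ 1,

$$Q[(D-\widetilde\ell)\psi]\le h^2\mathcal E(\widetilde\ell,\psi)+2\widehat\Delta+Z\,b(\psi). \tag{9}$$

The same bound holds with Q* on the left.

**Step 2: disagreement.** For t ∈ ℝ, let $\psi_t:=\min\{1,(t-\widetilde\ell)_+/\tau\}$. Given the data, ψₜ(Gᵢ,Cᵢ) is the probability that Uᵢ ≤ t.

Almost everywhere, ψₜ′ equals either 0 or $-\widetilde\ell'/\tau$. This gives the sign identity

$$\mathcal E(\widetilde\ell,\psi_t)=-\tau\,\mathcal E(\psi_t).$$

Insert it in (9), and use Zx − τx² ≤ Z²/(4τ) with $x=h\sqrt{\mathcal E(\psi_t)}$. We obtain

$$\mathbb E\sup_tQ[(D-\widetilde\ell)\psi_t]\le2\Delta+\sqrt8\,\tau\big(\sqrt M+\tfrac12\big)+2\tau\le2\Delta+7r_N.$$

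The Uᵢ are almost surely distinct, so the reported set has the form {Uᵢ ≤ t} for a random t. Put $w_i:=D_i-\widetilde L_i\in[-1,1]$. The selection budget gives

$$V-\alpha R\le m\sup_tQ[(D-\widetilde\ell)\psi_t]+\sup_t\sum_iw_i\big(\mathbf 1\{U_i\le t\}-\psi_t(G_i,C_i)\big).$$

Condition on the data. By symmetrization, the last term has mean at most $2\,\mathbb E\sup_t|\sum_i\epsilon_iw_i\mathbf 1\{U_i\le t\}|$, with independent random signs εᵢ. Given the Uᵢ, these are partial sums in a fixed order. Doob's L² inequality therefore bounds the mean by 4√m ≤ 4m r_N. Adding the two bounds proves the first claim.

**Step 3: estimation.** We may assume r_N ≤ 1, since otherwise the coverage bound is trivial. From here on, O(·) hides universal constants.

Fix a deterministic $\psi_0\in\mathcal H$ with values in [0,1], and put $\psi=\psi_0-\widetilde\ell$. Then

$$Q^\star\psi^2=Q^\star[(D-\widetilde\ell)\psi]+Q^\star[(L^\star-D)\psi]+Q^\star[(\psi_0-L^\star)\psi].$$

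Bound the first term by (9), using $\mathcal E(\widetilde\ell,\psi)\le\{\mathcal E(\psi_0)-\mathcal E(\psi)\}/2$. The second term is at most Z₂b(ψ). The third is at most {Q*(ψ₀ − L*)² + Q*ψ²}/2. With Z′ := Z + Z₂, and using 2Z′x − x² ≤ Z′², these give

$$Q^\star\psi^2\le Q^\star(\psi_0-L^\star)^2+h^2\mathcal E(\psi_0)+4\widehat\Delta+Z'(2\sqrt M+1)+Z'^2.$$

Take expectations, and apply the triangle and Cauchy–Schwarz inequalities. Test instances on which the routers differ contribute at most Δ ≤ 2. Optimizing over ψ₀ gives

$$\mathbb E\,\frac1m\sum_i|\widetilde L_i-L_i^\star|=O\big((A_h+r_N+\Delta)^{1/2}\big). \tag{10}$$

**Step 4: coverage.** Let a* be any rule that is feasible in the definition of p*. Define

$$e:=\frac1m\sum_i|U_i-L_i^\star|+\big|(Q^\star-\mathbb E)[(L^\star-\alpha)a^\star]\big|+\big|Q^\star(\alpha-L^\star)_+-s\big|.$$

Its mean is at most the left side of (10) plus τ + 2/√m.

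If e ≤ s, put θ = e/s and $a_i=(1-\theta)a_i^\star+\theta\mathbf 1\{L_i^\star<\alpha\}$. Then

$$\frac1m\sum_ia_i(U_i-\alpha)\le e-\theta s=0.$$

Let k = ⌊Σaᵢ⌋. If k ≥ 1, the mean of the k smallest Uᵢ is at most their a-weighted mean over the whole batch, because 0 ≤ aᵢ ≤ 1. It is therefore at most α. Since $\widetilde L_i\le U_i$, this prefix is feasible. Hence

$$R/m\ge Q^\star a^\star-e/s-1/m.$$

This inequality also holds when k = 0, and it is trivial when e > s. Taking expectations and then the supremum over a* proves the coverage bound. □

### A.6 Proof of Proposition 2

Suppose K satisfies the domination principle. By Lemma 3(i), K is positive everywhere, which excludes compact support. If K is differentiable at zero, evenness gives K′(0) = 0. Then K(u) ≥ K(u/k)ᵏ → 1 for every u, which contradicts integrability.

Now let $K(u)=e^{-|u|}$, and suppose v := Kσ₁ − Kσ₀ is nonnegative on supp σ₀. The function v is continuous and vanishes at infinity. As a distribution, it satisfies

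$$v''=v-2\sigma_1+2\sigma_0.$$

If v were negative somewhere, it would attain a negative minimum outside supp σ₀. Near that point v″ ≤ v < 0, so v would be strictly concave there. This is impossible at a minimum. Hence v ≥ 0, and the domination principle holds.

Finally, T(ε) = 2ε for ε ≤ 1, which gives $\varepsilon_K(\alpha)=(\alpha/2)^{1/3}$. □
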